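# TreeVR: A Near-Optimal Variance-Reduced Algorithm for Parameter-Agnostic Minimax Optimization beyond the PL Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The VRAda algorithm finds an $\epsilon$-stationary point of a stochastic minimax problem with $O(\epsilon^{-3})$ samples and no knowledge of problem parameters. It assumes bounded gradients and a strongly concave or Polyak–Łojasiewicz (PL) inner problem. These conditions are the case $\theta=1/2$ of the Kurdyka–Łojasiewicz (KL) condition with exponent $\theta\in[1/2,1]$. For general $\theta$, the best known complexity is $O(\epsilon^{-6\theta})$, and it requires tuning. We introduce TreeVR, which uses
$$O\big(\epsilon^{-\max\{4\theta+1,\;8\theta-2\}}\big)$$
samples, with an extra factor $\log^2(1/\epsilon)$ only at $\theta=3/4$. TreeVR knows no problem parameter, not even $\theta$, and does not need bounded gradients. We also prove that no randomized algorithm improves this bound by more than a polylogarithmic factor, even when all parameters are known.

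## 1 Introduction

We study the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y)=\mathbb E_\xi[F(x,y,\xi)],\tag{1}$$
where $\mathcal X\subseteq\mathbb R^{d_1}$ and $\mathcal Y\subseteq\mathbb R^{d_2}$ are closed and convex. The function $f$ is smooth, but need not be convex in $x$ or concave in $y$. An algorithm is *parameter-agnostic* if it uses none of the constants describing $f$ or the noise.

The main theorems of VRAda [1] give a parameter-agnostic rate $O(T^{-1/3})$ when $f(x,\cdot)$ is strongly concave or PL. Li and Huang [2] removed the bounded-gradient assumption at the price of logarithmic factors.

Both results exclude inner problems that are flatter than a quadratic near their maximizers. An example is $f=h(x)+\langle c(x),y\rangle-\|y\|^p$ on a dual ball, with $p>2$. It satisfies the KL condition with $\theta=1-1/p$. For KL problems, Khan and Xu [3] obtain $O(\epsilon^{-6\theta})$ samples with a method tuned to $\theta$ and the other constants.

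We show that the optimal exponent is
$$\nu(\theta)=\max\{4\theta+1,\;8\theta-2\},$$
and that it can be reached without tuning. Our contributions are the following.

- **A faster parameter-agnostic algorithm (Theorem 1).** TreeVR attains the exponent $\nu(\theta)$ for all $\theta\in[1/2,1]$ simultaneously. We have $\nu(\theta)<6\theta$ whenever $1/2<\theta<1$. At $\theta=3/4$, for example, the complexity drops from $O(\epsilon^{-4.5})$ to $\tilde O(\epsilon^{-4})$. At $\theta=1/2$ it is $O(\epsilon^{-3})$, with no gradient bound and no logarithm.
- **A matching lower bound (Theorem 2).** Every randomized algorithm needs $\tilde\Omega(\epsilon^{-\nu(\theta)})$ samples, under the same oracle and stationarity criterion.

| Result | Inner problem | Parameter-agnostic | Allows unbounded gradients | Samples |
|---|---|---|---|---|
| VRAda [1] | strongly concave or PL | yes | no | $O(\epsilon^{-3})$ |
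| Li and Huang [2] | PL | yes | yes | $\tilde O(\epsilon^{-3})$ |
| Khan and Xu [3] | KL | no | no | $O(\epsilon^{-6\theta})$ |
| Theorem 1, $\theta\ne3/4$ | KL | yes | yes | $O(\epsilon^{-\nu(\theta)})$ |
| Theorem 1, $\theta=3/4$ | KL | yes | yes | $O(\epsilon^{-4}\log^2\frac1\epsilon)$ |
| Theorem 2 | KL | any algorithm | – | $\tilde\Omega(\epsilon^{-\nu(\theta)})$ |

## 2 Related Work

**Stochastic Minimax Optimization.** The closest result is [3]. It combines variance reduction with smoothed gradient descent ascent [4], which was extended to PL and KL inner problems in [5, 6]. We take the proximal center and the potential function from this line of work. We also use the classical fact that a KL inequality bounds the length of gradient trajectories [7].

**Parameter-Agnostic Algorithms.** TiAda [8], VRAda [1] and the method of [2] set their step sizes from accumulated gradient norms. We instead search over guesses and validate the outputs, a standard device in parameter-free optimization (see [9]). Our search is arranged so that the unknown exponent costs no logarithm.

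**Variance-Reduced Techniques.** Our estimator is the recursive one of SARAH and SPIDER [10, 11]. Nested and tree-shaped estimators appear in [12, 13]. In TreeVR the inner *iterates* also follow the tree, and this is the source of the improved exponent.

**Lower Bounds.** Our construction uses the probabilistic zero-chains of [14, 15], with primal and dual links interleaved as in [16]. Recent lower bounds treat strongly concave [17], concave [18] and deterministic PL problems [19]. To our knowledge, none determines the complexity for $1/2<\theta<1$. We also use a gadget from the hardness results for general min-max problems in [20, 21].

## 3 The Proposed Algorithm

Write $w=(x,y)\in\mathcal W=\mathcal X\times\mathcal Y$ and $V=(\nabla_xf,-\nabla_yf)$. Let $V(w,\xi)$ be the sample version of $V$. We measure stationarity by the residual
$$\mathcal R(w)=\operatorname{dist}\big(0,V(w)+N_{\mathcal W}(w)\big),$$
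where $N_{\mathcal W}$ is the normal cone. Its primal and dual parts are $\mathcal R^x$ and $\mathcal R^y$. Without constraints, $\mathcal R=\|\nabla f\|$.

### 3.1 Design Challenges

This subsection is informal. A proximal method takes $\epsilon^{-2}$ outer steps of length $\epsilon$. After each step it must restore an inner gap of order $\epsilon^2$. This requires gradient accuracy $\delta\approx\epsilon^{2\theta}$ and an inner path of length $\epsilon^{2-2\theta}$. A recursive estimator pays about $\delta^{-2}$ samples per unit length along the concatenated path, for a total of $\epsilon^{-6\theta}$.

However, $2^j$ outer steps can be absorbed by a single inner path of length about $(2^j\epsilon)^{2-2\theta}$. The concatenated path need not end near this shortcut, because it can drift along a set of maximizers. We therefore restart the inner solver from earlier iterates on a dyadic schedule.

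Level $j$ of the schedule then costs about
$$2^{-j}\epsilon^{-2}\,(2^j\epsilon)^{4-4\theta}\,\delta^{-2}.$$
The top level $2^j=1/\epsilon$ dominates when $\theta<3/4$, and the bottom level dominates when $\theta>3/4$.

### 3.2 Algorithm Description

Algorithm 1 takes an exponent $\theta$, a scale $M\ge1$ and a depth $J\ge1$. It works with the rescaled objective $f/M$. For $0\le j\le J$, set
$$\epsilon=2^{-J},\qquad N=4^J,\qquad \delta=(\epsilon/M)^{2\theta},\qquad R_j=432M^2\sum_{l=0}^j(2^l\epsilon)^{2-2\theta},$$
$$H=\sum_{j=0}^J2^{-j/2}R_j,\qquad m_j=\big\lceil 2^{j/2}R_jH/\delta^2\big\rceil,\qquad r_j=R_j/m_j.$$
These choices give
$$\sum_{j=0}^Jm_jr_j^2\le\delta^2,\qquad r_j\le\delta\le\epsilon.\tag{2}$$
A *batch estimate* averages $V(w,\xi)$ over $\lceil\delta^{-2}\rceil$ fresh samples.

**Algorithm 1: Tree$(\theta,M,J)$.**

1. Set $z_0=x_0$, and let $v_0$ be a batch estimate at $w_0$.
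2. For $k=1,\dots,N-1$:
   - Set $z_k=z_{k-1}+\epsilon\,(x_{k-1}-z_{k-1})/\|x_{k-1}-z_{k-1}\|$, with $0/0=0$.
   - The *level* of $k$ is the largest $j\le J$ such that $2^j$ divides $k$. Its *parent* is $k-2^j$. Load $(w,v)\leftarrow(w_{k-2^j},v_{k-2^j})$.
   - Repeat $m_j$ times:
     - Set $w^+=\Pi_{\mathcal W}\big(w-\eta[v+(x-z_k,0)]\big)$, with the largest $\eta\in(0,1]$ such that $\|w^+-w\|\le r_j$.
     - Draw $\xi$, and update $v\leftarrow v+V(w^+,\xi)-V(w,\xi)$ and $w\leftarrow w^+$.
   - If $j=J$, replace $v$ by a batch estimate at $w$.
   - Store $(w_k,v_k)=(w,v)$.
3. Draw $k$ uniformly from $\{0,\dots,N-1\}$. Return $\Pi_{\mathcal W}\big(w_k-\frac1{24}[v_k+(x_k-z_k,0)]\big)$.

The number of samples used is a known function of $(\theta,M,J)$. Algorithm 2 removes these three inputs. It receives only $w_0$ and a budget $T\ge2$.

**Algorithm 2: TreeVR.**

1. Set $\Lambda=\lceil\log_2T\rceil$, $b_T=\lfloor T/(2\Lambda^3)\rfloor$ and $w_{\rm out}=w_0$. If $b_T=0$, return $w_0$.
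2. For stages $i=1,\dots,\Lambda$, run rounds $n=1,2,\dots$ as follows:
   - Charge $2^n$. If the total charge so far exceeds $T/2$, return $w_{\rm out}$.
   - For $m=1,\dots,n$, with $M=2^m$ and $J=i+2m$:
     - Take the largest $\vartheta\in\{\frac12+\frac{s}{2J}:s=0,\dots,J\}$ for which Tree$(\vartheta,M,J)$ uses at most $2^{n-m}$ samples. If there is none, skip this $m$.
     - Compute $\hat w=\text{Tree}(\vartheta,M,J)$. Estimate $\mathcal R(\hat w)$ for the original $f$, replacing $V(\hat w)$ by an average of $b_T$ fresh samples.
     - If the estimate is at most $2^{-i}$, set $w_{\rm out}=\hat w$ and start the next stage.
3. Return $w_{\rm out}$.

The calls to Tree use at most $T/2$ samples, and there are at most $\Lambda^3$ validations. Hence TreeVR uses at most $T$ samples.

## 4 Theoretical Analysis

For each sample, an algorithm chooses two feasible points and observes $\nabla F(\cdot,\xi)$ at both, with $\xi$ freshly drawn. This is the access used in [1–3]. Let $\Phi(x)=\sup_{y\in\mathcal Y}f(x,y)$.

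**Assumption 1.** *(Mean-Squared Smoothness)* For all $w,w'\in\mathcal W$, $\mathbb E\|V(w,\xi)-V(w',\xi)\|^2\le L^2\|w-w'\|^2$.

**Assumption 2.** *(Bounded Variance)* For all $w\in\mathcal W$, $\mathbb EV(w,\xi)=V(w)$ and $\mathbb E\|V(w,\xi)-V(w)\|^2\le\sigma^2$.

**Assumption 3.** *(Lower-Bounded Primal Function)* $\Phi$ is finite and bounded below on $\mathcal X$.

**Assumption 4.** *(KL Condition in $y$)* There are $\mu>0$ and $\theta\in[1/2,1]$ such that, on $\mathcal W$,
$$\mu\big(\Phi(x)-f(w)\big)\le\max\big\{\mathcal R^y(w)^{1/\theta},\ \mathcal R^y(w)^2\big\}.$$

We call $M$ *admissible* if
$$M\ge\max\big\{1,\ 4L,\ \sigma,\ 1/\mu,\ \Phi(x_0)-\inf\Phi,\ 2(\Phi(x_0)-f(w_0)),\ 2\mathcal R(w_0)\big\}.$$

**Remark 1.** The KL condition of [3] with exponent $\theta$ implies Assumption 4. Strong concavity and the unconstrained PL condition imply it with $\theta=1/2$. If it holds for $\theta$, it holds for every larger exponent with the same $\mu$. Assumption 1 is weaker than the sample-wise smoothness used in the proof in [1].

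### 4.1 Analysis of the Upper Bound

**Theorem 1.** *Under Assumptions 1–4, TreeVR satisfies*
$$\big(\mathbb E\,\mathcal R(w_{\rm out})^2\big)^{1/2}\le C_f\cdot\begin{cases}T^{-1/(4\theta+1)},&1/2\le\theta<3/4,\\ T^{-1/4}\sqrt{\log T},&\theta=3/4,\\ T^{-1/(8\theta-2)},&3/4<\theta\le1.\end{cases}$$
*The constant $C_f$ depends only on $\theta$ and the smallest admissible $M$.*

**Remark 2.** The case $\theta=1/2$ gives the sample complexity of both theorems of [1], without a gradient bound or an upper bound on $\Phi$. In the strongly concave case, [1] assumes an interior maximizer. Then $\|\nabla_yf\|\le O(1)\mathcal R^y$, so Theorem 1 also controls the full gradient.

### 4.2 Analysis of the Lower Bound

**Theorem 2.** *There are absolute constants $M_0$ and $C$ with the following property. Let $\theta\in[1/2,1]$ and let $T$ be sufficiently large. For every randomized algorithm using at most $T$ samples, there is an instance satisfying Assumptions 1–4, with $M_0$ admissible, on which the output $\hat w$ obeys*
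$$\mathbb E\,\mathcal R(\hat w)\ge T^{-1/\nu(\theta)}(\log T)^{-C}.$$
*The instance has $\mathcal X=\mathbb R^{d_1}$ and compact $\mathcal Y$, and satisfies $\Phi-f\le C(\mathcal R^y)^{1/\theta}$ everywhere.*

**Remark 3.** The dimension grows with $T$, as in [14, 15]. The main difficulty is that a dual gradient of size $\epsilon^{2\theta}$ does not violate $\epsilon$-stationarity, so an algorithm could ignore it. We attach a small, hard min-max game that is switched on whenever the inner maximization is unfinished.

## 5 Conclusion

The sample complexity of (1) under the KL condition is $\tilde\Theta(\epsilon^{-\max\{4\theta+1,8\theta-2\}})$, and knowing the parameters does not change the exponent. Unlike VRAda, TreeVR has nested loops and uses occasional batches. We have not optimized its constants or tested it experimentally. A polylogarithmic gap between Theorems 1 and 2 remains.

## A Useful Lemmas

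**Lemma 1.** *(Standard) Let $g$ be differentiable and $m$-strongly convex on a closed convex set, with minimizer $x^*$. If $r=\operatorname{dist}(0,\nabla g(x)+N(x))$, then*
$$\tfrac m2\|x-x^*\|^2\le g(x)-g(x^*)\le r^2/(2m).$$

**Lemma 2.** *(Babichenko [22]) There are absolute constants $L_0,c>0$ and $\tau\in(0,1)$ such that the following holds for large $k$. Consider any randomized algorithm making at most $2^{ck}$ value queries. There is a map $\mathsf F:[0,1]^k\to[0,1]^k$, $L_0$-Lipschitz in $\|\cdot\|_\infty$, for which the algorithm finds $o$ with $\|\mathsf F(o)-o\|_\infty\le4\tau$ with probability at most $1/3$.*

Below, $C$ and $c$ denote positive absolute constants that may change from line to line.

## B Analysis of Theorem 1

### B.1 Intermediate Lemmas of Theorem 1

In this subsection $M$ is admissible and $f$ denotes the rescaled objective $f/M$. Thus $L\le1/4$, $\sigma\le1$ and $\Phi(x_0)-\inf\Phi\le1$. Assumption 4 gives
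$$\Phi(x)-f(w)\le M^2\psi(\mathcal R^y(w))^2,\qquad \psi(t)=\max\{t^{1/(2\theta)},t\}.$$

Let $f_z(w)=f(w)+\frac12\|x-z\|^2$, with field $V_z$ and residual $\mathcal R_z$. Define
$$d_z(y)=\min_{x\in\mathcal X}f_z(x,y),\qquad P(z)=\min_{x\in\mathcal X}\Big\{\Phi(x)+\tfrac12\|x-z\|^2\Big\}.$$
Both problems are $\frac34$-strongly convex. Call their minimizers $x_z(y)$ and $\hat x_z$. The standard envelope formulas are
$$\nabla_yd_z(y)=\nabla_yf(x_z(y),y),\qquad \nabla_zd_z(y)=z-x_z(y),\qquad\nabla P(z)=z-\hat x_z.$$
Both $x_z(\cdot)$ and $\nabla_yd_z$ are $\frac13$-Lipschitz. Our potential is
$$W_z(w)=[f_z(w)-d_z(y)]+[P(z)-d_z(y)],\qquad q_z(w)=\sqrt{W_z(w)}.$$
Each bracket is nonnegative.

**Lemma 3.** *For all $z$ and all $w\in\mathcal W$:*

*(a) $\|x-\hat x_z\|\le3q_z(w)$;*

*(b) $q_z(w)$ is 2-Lipschitz in $z$;*

*(c) $q_z(w)\le2M\psi(\mathcal R_z(w))$, and $q_{x_0}(w_0)\le1$.*

*Proof.* By Lemma 1, the first bracket is at least $\frac38\|x-x_z(y)\|^2$. Since $P(z)\ge f_z(\hat x_z,y)$, the second is at least $\frac38\|\hat x_z-x_z(y)\|^2$. Hence
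$$\|x-x_z(y)\|+\|\hat x_z-x_z(y)\|\le3q_z(w),$$
which gives (a).

The same inequality bounds the norm of $\nabla_zW_z=2x_z(y)-x-\hat x_z$ by $3\sqrt{W_z}$. This gives (b).

For (c), use $P(z)\le\Phi(x)+\frac12\|x-z\|^2$ and Lemma 1:
$$W_z\le(\Phi-f)+2(f_z-d_z)\le(\Phi-f)+\tfrac43(\mathcal R_z^x)^2.$$
The right side is at most $4M^2\psi(\mathcal R_z)^2$. At $z=x_0$ and $w=w_0$, admissibility bounds it by $\frac12+\frac13$. ∎

**Lemma 4.** *Suppose $\|\hat v-V_z(w)\|\le e$. Let $w^+=\Pi_{\mathcal W}(w-\eta\hat v)$ and $s=\|w^+-w\|$. Then*
$$\mathcal R_z(w^+)\le\frac s\eta+e+\frac54s,\qquad W_z(w^+)-W_z(w)\le-\frac{s^2}{3\eta}+2es+4s^2.\tag{3}$$
*If $\eta$ is the largest number in $(0,1]$ with $s\le r$, then*
$$W_z(w^+)-W_z(w)\le-\frac r3\big[\mathcal R_z(w^+)-15(e+r)\big].\tag{4}$$

*Proof.* Put $e'=e+\frac54s$, so that $\|V_z(w^+)-\hat v\|\le e'$. The projection satisfies $(w-w^+)/\eta-\hat v\in N_{\mathcal W}(w^+)$. This proves the first inequality in (3), and also $\langle\hat v,w^+-w\rangle\le-s^2/\eta$.

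We have
$$\nabla_wW_z=V_z+\big(0,\,2(\nabla_yf-\nabla_yd_z)\big).$$
By Lemma 1, the last term at $w^+$ has norm at most $\frac12\|x^+-x_z(y^+)\|\le\frac23\mathcal R_z(w^+)$. Also, $\nabla_wW_z$ is Lipschitz with constant $\frac54+\frac23\le2$. Expanding around $w^+$ gives
$$W_z(w^+)-W_z(w)\le-\frac{s^2}\eta+e's+\frac23s\Big(\frac s\eta+e'\Big)+s^2,$$
which implies the second inequality in (3).

For (4), either $s=r$, or $\eta=1$ and $s\le r$. In both cases
$$s^2/\eta\ge r(s/\eta-r)\ge r\big(\mathcal R_z(w^+)-e-\tfrac94r\big).$$
Substitute this and $s\le r$ into (3). ∎

Call the multiples of $2^J$ *roots*. The *branch* of $k\ge1$ starts at the batch estimate of the last root before $k$. It follows the inner loops of the subsequent ancestors of $k$, and ends with the inner loop of $k$. Let $e_k$ be the largest value of $\|v-V(w)\|$ on this branch. Put
$$q_k=q_{z_k}(w_k),\qquad \phi_k=60\epsilon(1+e_k/\delta).$$

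**Lemma 5.** *Every stored estimate satisfies $\mathbb E\|v_k-V(w_k)\|^2\le2\delta^2$. If $k\ge1$ has level $j$, then $\mathbb E\phi_k^2\le(240\epsilon)^2$ and*
$$q_k\le\max\{q_{k-2^j}-2^j\epsilon,\ \phi_k\}.\tag{5}$$

*Proof.* Along a branch, $v-V(w)$ is a martingale. Its initial second moment is at most $\delta^2$, and each step at level $l$ adds at most $r_l^2$. A branch contains each level at most once. By (2), the final second moment is at most $2\delta^2$. Doob's inequality gives $\mathbb Ee_k^2\le8\delta^2$, and both moment bounds follow.

To prove (5), write $r=r_j$ and $\chi(t)=\min\{t^{2\theta-1},1\}$, so that $\psi^{-1}(t)=t\chi(t)$. We have $\psi(\delta)=\epsilon/M$, and $\psi(t\delta)\le t\psi(\delta)$ for $t\ge1$. Therefore
$$\phi_k\ge2M\psi\big(30(e_k+r)\big).$$

Consider an inner step of node $k$ that changes $q_{z_k}$ from $q$ to some $q^+>\phi_k$. Lemma 3(c) gives both
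$$\mathcal R_{z_k}(w^+)\ge30(e_k+r)\qquad\text{and}\qquad\mathcal R_{z_k}(w^+)\ge\frac{q^+\chi(q^+)}{4M^2}.$$
By (4),
$$q^2\ge(q^+)^2+3hq^+,\qquad h:=\frac{r\chi(q^+)}{72M^2}\le q^+.$$
Thus $q\ge q^++h>\phi_k$, and
$$\int_{q^+}^q\frac{dt}{\chi(t)}\ge\frac h{\chi(2q^+)}\ge\frac r{144M^2}.$$

Now suppose $q_k>\phi_k$. By backward induction, the last inequality holds for all $m_j$ steps. Let $q_{\rm in}=q_{z_k}(w_{k-2^j})$. Summing over the steps,
$$\int_{q_k}^{q_{\rm in}}\frac{dt}{\chi(t)}\ge3\sum_{l=0}^j(2^l\epsilon)^{2-2\theta}\ge3\int_\epsilon^{2^{j+1}\epsilon}\frac{dt}{\chi(t)}\ge\int_{q_k}^{q_k+3\cdot2^j\epsilon}\frac{dt}{\chi(t)}.$$
Here we used $2^j\epsilon\le1$, $q_k\ge\epsilon$, and the fact that $1/\chi$ is nonincreasing.

Hence $q_k\le q_{\rm in}-3\cdot2^j\epsilon$. Lemma 3(b) gives $q_{\rm in}\le q_{k-2^j}+2\cdot2^j\epsilon$, and (5) follows. ∎

**Lemma 6.** *The output of Tree$(\theta,M,J)$ satisfies $\mathbb E\mathcal R(\hat w)\le C_0\epsilon$ for the rescaled objective, where $C_0$ is absolute. The number of samples is at most*
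$$CM^8\Big(\sum_{l=0}^J2^{J(4\theta-1)+l(3/2-2\theta)}\Big)^2.\tag{6}$$

*Proof.* **Inner accuracy.** Let $Q_i=q_{i2^J}$ for $0\le i<2^J$. By (5),
$$Q_i^2\le(Q_{i-1}-1)_+^2+\phi_{i2^J}^2.$$
We have $Q_0\le1$ and $Q^2-(Q-1)_+^2\ge\min\{Q^2,Q\}$. Summing therefore gives
$$\mathbb E\sum_{i\ge1}\min\{Q_i^2,Q_i\}\le2^J(240\epsilon)^2=C\epsilon.$$
Since $Q\le\epsilon+\min\{Q^2,Q\}/\epsilon$, we obtain $\sum_{i\ge0}\mathbb EQ_i\le C$.

If $i2^J<k<(i+1)2^J$, applying (5) along the branch of $k$ gives $q_k\le\max\{Q_i,\phi_k\}$. Consequently,
$$\frac1N\sum_{k<N}\mathbb Eq_k\le C\epsilon.\tag{7}$$

**Outer descent.** Define $z_N$ by the same rule as the other centers. Use $\hat x_{z_k}$ as a candidate in the definition of $P(z_{k+1})$, and apply Lemma 3(a):
$$P(z_{k+1})\le P(z_k)-\epsilon\|x_k-z_k\|+3\epsilon q_k+\epsilon^2/2.$$
We have $P(z_0)-\inf P\le1$ and $N=\epsilon^{-2}$. Summing and using (7) gives $\frac1N\sum_k\mathbb E\|x_k-z_k\|\le C\epsilon$.

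**Output step.** Apply (3) with $\eta=1/24$ and $e=\|v_k-V(w_k)\|$. Since $W\ge0$, we get $4s^2\le q_k^2+2es$, so $s\le(q_k+e)/2$. Thus
$$\mathcal R(\hat w)\le\mathcal R_{z_k}(\hat w)+s+\|x_k-z_k\|\le15(q_k+e)+\|x_k-z_k\|.$$
Taking expectations proves the accuracy claim.

**Cost.** At most $2^{-j}N$ nodes have level $j$. The total cost is therefore at most
$$N(H^2/\delta^2+2)+2^J\lceil\delta^{-2}\rceil.$$
Exchanging the two sums defining $H$ gives $H\le CM^2\epsilon^{2-2\theta}\sum_{l\le J}2^{l(3/2-2\theta)}$. Also $\delta^{-2}\le M^4\epsilon^{-4\theta}$. These bound $NH^2/\delta^2$ by (6). The other terms are at most $CM^42^{J(4\theta+1)}$, which is covered by the summand $l=J$. ∎

### B.2 Proof of Theorem 1

We return to the original $f$. Put $\mathcal C(i)=2^{i\nu(\theta)}$ if $\theta\ne3/4$, and $\mathcal C(i)=i^22^{4i}$ if $\theta=3/4$. Then $\mathcal C(i+1)\ge8\mathcal C(i)$, and (6) is at most $C_\theta M^8\mathcal C(J)$. Rounding $\theta$ up to the grid of Algorithm 2 multiplies (6) by at most 16.

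Let $I$ be the largest integer with $\mathcal C(I)\le T$. Then $2^{-I}\ge T^{-1/3}$, and $2^{-I}$ has the order claimed in the theorem. By enlarging $C_f$, we may assume that $T$ is large enough that $\sigma/\sqrt{b_T}\le2^{-I}/16$.

Let $m_*$ be the least positive integer such that $M_*=2^{m_*}$ is admissible and $M_*\ge16C_0$. Fix a stage $i\le I$. There is $n_i\ge m_*$ with $2^{n_i}\le C_f\mathcal C(i)$ such that, in every round $n\ge n_i$, the call with $m=m_*$ is not skipped and uses some $\vartheta\ge\theta$.

By Remark 1 and Lemma 6, the output of that call has conditional expected residual at most
$$C_0M_*2^{-i-2m_*}\le2^{-i}/16.$$
Its estimated residual therefore has conditional mean at most $2^{-i}/8$. By Markov's inequality, each round $n\ge n_i$ ends the stage with conditional probability at least $7/8$.

Without the stopping rule, the expected charge of stage $i$ is thus at most
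$$\sum_{n<n_i}2^n+\sum_{n\ge n_i}2^n8^{n_i-n}\le C_f\mathcal C(i).$$
Let $\hat\imath$ be the last completed stage, with $\hat\imath=0$ if there is none. Markov's inequality for the total charge of stages $1,\dots,i$ gives
$$\Pr(\hat\imath<i)\le C_f\mathcal C(i)/T\le C_f8^{i-I}\qquad(i\le I).$$
It follows that
$$\mathbb E\,4^{-\hat\imath}\le4^{-I}+\sum_{i=1}^I4^{1-i}C_f8^{i-I}\le C_f4^{-I}.$$

Finally, $\mathcal R(w_{\rm out})$ is at most $\max\{1,\mathcal R(w_0)\}2^{-\hat\imath}$ plus the largest validation error. The second moment of that error is at most $\Lambda^3\sigma^2/b_T\le C_fT^{-2/3}$. Hence $\mathbb E\mathcal R(w_{\rm out})^2\le C_f4^{-I}$. ∎

## C Analysis of Theorem 2

Symbols introduced in this appendix are local to it. Fix a smooth nondecreasing function $\Gamma$ that equals 0 on $(-\infty,1/3]$ and 1 on $[2/3,\infty)$. It acts entrywise on vectors.

### C.1 Intermediate Lemmas of Theorem 2

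The first lemma is a variant of the main result of [21], and its proof uses the gadget of [20, 21]. We include the proof because we need randomized algorithms and an unconstrained primal variable.

**Lemma 7.** *For large $T$, there are a dimension $d$, a number $\zeta\in[(\log T)^{-C},(\log T)^{-1}]$, and a family of smooth functions*
$$b:\mathbb R^d\times[0,1]^d\to[-\zeta,0],\qquad\|\nabla b\|,\ \|\nabla^2b\|\le\zeta,$$
*with the following property. Let $D(u)=\frac12\operatorname{dist}(u,[0,1]^d)^2$. For every randomized algorithm making $2T$ queries to $(b,\nabla b)$, there is $b$ in the family such that the output has residual at most $\zeta^2$ for $\min_u\max_v\{b(u,v)+D(u)\}$ with probability at most $1/3$.*

*Proof.* Let $k=\lceil C\log T\rceil$ and $Q=[0,1]^k$. Let $\mathsf F$ be an $L_0$-Lipschitz map as in Lemma 2.

**Smoothing.** Put $h=\tau/(L_0+1)$. For $a=0,\dots,k$, tile $\mathbb R^k$ by cubes of side $h$, shifted by $ah/(k+1)$ in every coordinate. Let $c_a(o)$ be the projection onto $Q$ of the center of the cube containing $o$.

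Choose a smooth $h$-periodic function $\chi$ with values in $[0,1]$. It vanishes near $h\mathbb Z$, equals 1 at distance at least $h/(2k+2)$ from $h\mathbb Z$, and has first two derivatives $O(k^2)$. Set
$$\omega_a(o)=\prod_l\chi\Big(o_l-\frac{ah}{k+1}\Big),\qquad H(o)=\frac{\sum_a\omega_a(o)\big(\mathsf F(c_a(o))-c_a(o)\big)}{\sum_a\omega_a(o)}.$$
Each coordinate gives a factor below 1 for at most one $a$, so some $\omega_a(o)$ equals 1. Hence $H$ is smooth, and its value and first two derivatives are bounded by $\operatorname{poly}(k)$. It and its Jacobian can be evaluated with $k+1$ queries.

On $Q$ we have $\|H(o)-(\mathsf F(o)-o)\|_\infty\le\tau$. Call $o\in Q$ a *solution* if $\|H(o)\|_\infty\le3\tau$. A solution is a $4\tau$-approximate fixed point of $\mathsf F$. Moreover, on $Q$,
$$H_l(o)>3\tau\Rightarrow o_l<1-2\tau,\qquad H_l(o)<-3\tau\Rightarrow o_l>2\tau.\tag{8}$$

**The game.** Take blocks $u^{ji},v^{ji}\in Q$ for $1\le j\le k$ and $|i|\le m$. Write $p^{ji}=v^{ji}-u^{ji}$, and define
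$$E_j=\sum_i\|p^{ji}\|^2,\qquad o_j=\Gamma(E_j-2k),\qquad s_j=\Gamma\big(\tfrac12+H_j(o)/\tau\big),$$
$$I_j=\sum_i\langle H(u^{ji}),p^{ji}\rangle,\qquad g=\sum_js_jI_j+\sum_{j,i}i\eta\|p^{ji}\|^2.$$
Let $K=\operatorname{poly}(k)\ge k$ bound both $\|H\|+\sqrt k\|H'\|$ and $\sum_l|\partial s_l/\partial E_j|$. Choose
$$\eta=\tau^2/(3k),\qquad m=\lceil K^4/\eta^2\rceil,\qquad\gamma=\eta/(3m).$$
Put $B_j=\sum_lI_l\,\partial s_l/\partial E_j$ and $M_{ji}=i\eta+B_j$. With $H$ and $H'$ evaluated at $u^{ji}$,
$$\nabla_{v^{ji}}g=s_jH+2M_{ji}p^{ji},\qquad\nabla_{u^{ji}}g=s_j(H'^\top p^{ji}-H)-2M_{ji}p^{ji}.$$

Suppose that neither player gains more than $\gamma$, to first order, by moving one block within $Q$. We claim that $o$ or some $u^{ji}$ is a solution. Assume that no $u^{ji}$ is.

Moving $v^{ji}$ to $u^{ji}$, and moving $u^{ji}$ to $v^{ji}$, together give
$$2|M_{ji}|\,\|p^{ji}\|^2\le\gamma+s_jK\|p^{ji}\|.\tag{9}$$
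In particular, $\|p^{ji}\|\le\gamma+K/|M_{ji}|$. For fixed $j$, the $M_{ji}$ form an arithmetic progression with step $\eta$. At most one has $|M_{ji}|<\eta/2$, and for it we use $\|p^{ji}\|\le\sqrt k$. Hence $\sum_i\|p^{ji}\|\le CK\log m/\eta$. For large $k$ it follows that
$$|B_j|\le CK^3\log m/\eta\le m\eta-1.$$
So at least $1/\eta$ indices $i$ satisfy $|M_{ji}|\le1$. We use two implications.

- If $s_j=0$, then (9) gives $E_j\le k+3m\gamma/\eta\le2k$. Thus $o_j=0$.
- If $s_j=1$, then $\|p^{ji}\|>\tau$ whenever $|M_{ji}|\le1$. Otherwise, pick $l$ with $|H_l(u^{ji})|>3\tau$. By (8), $v^{ji}_l$ can move by $\tau$ in the direction of $H_l(u^{ji})$, gaining at least $\tau^2>\gamma$. Therefore $E_j\ge\tau^2/\eta=3k$, and $o_j=1$.

Now $H_j(o)>3\tau$ would force $s_j=o_j=1$, and $H_j(o)<-3\tau$ would force $s_j=o_j=0$. Both contradict (8). So $o$ is a solution, which proves the claim.

**Removing the primal constraint.** Let $\pi$ act entrywise, be smooth with bounded value and first two derivatives, and equal the identity on $[-1,2]$. Let $K'=\operatorname{poly}(k)\ge1$ bound $g(\pi(u),v)$ and its first two derivatives. Set
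$$\zeta=\frac\gamma{6K'\sqrt k},\qquad b(u,v)=\frac{\zeta}{2K'}\big(g(\pi(u),v)-K'\big).$$
Suppose $(u,v)$ has residual at most $\zeta^2$ for $b+D$, and let $\bar u$ be the projection of $u$ onto the cube. Then $\nabla D(u)=u-\bar u$ is normal to the cube at $\bar u$ and has norm at most $2\zeta$.

On the product of cubes, $(\bar u,v)$ therefore has residual at most $3\zeta^2$ for $b$, hence at most $\gamma/\sqrt k$ for $g$. The claim applies, and a solution can be found with $\operatorname{poly}(k)$ further queries.

The whole simulation uses $T\operatorname{poly}(k)\le2^{ck}$ queries to $\mathsf F$. Lemma 2 completes the proof. ∎

**The hard instance.** Put $\epsilon=(8T)^{-1/\nu(\theta)}$ and $\delta=\epsilon^{2\theta-1}$. Set
$$(S,R)=\begin{cases}(1/\epsilon,\ 1/\epsilon),&\theta\le3/4,\\(1,\ 1/\delta),&\theta>3/4,\end{cases}\qquad n=\Big\lceil\frac1{S\epsilon^2}\Big\rceil,\qquad p=\frac{\delta^2}{R^2}.$$
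In both cases,
$$1\le S\le R,\qquad1/\delta\le R\le1/\epsilon,\qquad n/p\ge\epsilon^{-\nu(\theta)}=8T.\tag{10}$$

Take $X,A,B\in(\mathbb R^{\bar d})^n$, where $\bar d$ is chosen later, with $\|A\|\le2$ and $\|B\|\le6$. The primal variable is $(X,u)$. The dual variable is $(RA,\,B/\delta,\,v)$, with $v\in[0,1]^d$.

Let $\varpi$ be a smooth radial map that is the identity for $\|X\|\le2\epsilon^{-3}$ and satisfies $\|\varpi\|\le3\epsilon^{-3}$, $\|\varpi'\|\le C$ and $\|\varpi''\|\le C\epsilon^3$. For hidden unit vectors $e_i^1,e_i^2,e_i^3\in\mathbb R^{\bar d}$, define the coordinates
$$x_i=\langle e_i^1,\varpi(X)_i\rangle,\qquad\alpha_i=\langle e_i^2,A_i\rangle,\qquad\beta_i=\langle e_i^3,B_i\rangle.$$
For $a\in\mathbb R^n$, we write $A-a=(A_i-a_ie_i^2)_i$ and $B-a=(B_i-a_ie_i^3)_i$.

Let $\omega=1+\tanh$. Choose a smooth $s$ with $s(0)=0$, $0\le s'\le1$ and $|s''|\le C$, such that

- $s'=1$ on $(-\infty,-1]\cup[1,2S]$;
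- $s'=0$ on $[-\frac13,\frac13]\cup[3S,\infty)$.

Set $o_i=\Gamma(x_i/S-1)$ for $1\le i\le n$, with $o_0=1$ and $o_{n+1}=0$. Define
$$\tilde a_i=o_{i-1}(1-o_i),\qquad a=\tilde a\sqrt{\frac2{1+\|\tilde a\|^2}},\qquad h=-K_0\sum_{i=1}^n\big[s(x_i)+o_{i+1}\omega(x_i)\big],$$
$$f_0=h-\frac{S^2}2\|A-a\|^2-\frac{c_1}2\|B-\Gamma(\alpha)\|^2-c_2\sum_{i=1}^n\Gamma(\beta_i)\omega(x_i),$$
$$E=S^2\|A-a\|^2+\|\Gamma(\beta)-\Gamma(\Gamma(\alpha))\|^2,$$
$$\hat f=f_0+\Gamma(16E)\,b(u,v)+D(u)+\tfrac12(\|X\|-\epsilon^{-3})_+^2.$$
Here $c_1$ is small, $c_2$ is small relative to $c_1$, and $K_0$ is large. All three are absolute constants. With $\xi\sim\operatorname{Bernoulli}(p)$, the sample function is
$$\hat F=\hat f+(\xi/p-1)\,c_1\langle\Gamma(\alpha),\beta\rangle.$$
The instance is $F(w,\xi)=\epsilon^2\hat F(w/\epsilon,\xi)$, started at $w_0=0$.

**Lemma 8.** *For large $T$, this instance satisfies Assumptions 1–4 with an absolute admissible constant. It also satisfies $\Phi-f\le C(\mathcal R^y)^{1/\theta}$.*

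*Proof.* **Smoothness.** Use the normalized coordinates $(X,u,SA,B,v)$. Since $R\ge S$ and $\delta\le1$, derivative bounds in these coordinates also hold in the true ones.

First treat $\varpi(X)$ as the variable. Each $\tilde a_i$ involves two adjacent coordinates, and the map $\tilde a\mapsto a$ has dimension-free derivative bounds. Hence
$$\|a\|\le\sqrt2,\qquad\|a'\|\le C/S,\qquad\|a''\|\le C/S^2.$$
Also $\|\Gamma(\alpha)\|\le3\|\alpha\|$, and at most 324 of the $\beta_i$ exceed $1/3$.

So all the squared norms in $f_0$ and $E$ have bounded Hessians. The remaining sums in $f_0$ have banded Hessians with bounded entries. Since $\|\nabla E\|\le C\sqrt E$, the gate $\Gamma(16E)$ has bounded first and second derivatives.

The gradient of $f_0+\Gamma(16E)b$ in $\varpi(X)$ has norm at most $C(\sqrt n+S)\le C/\epsilon$. Composing with $\varpi$ therefore keeps the Hessian bounded. The last two terms of $\hat f$ are 1-smooth, so $\hat f$ is $C$-smooth.

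**Noise.** In the true coordinates, $\langle\Gamma(\alpha),\beta\rangle$ has gradient norm at most $C(1/R+\delta)\le C\delta$. Its Hessian norm is at most $C(1/R^2+\delta/R)\le C\delta/R$. After scaling,
$$L^2\le C+\frac{C\delta^2}{pR^2}\le C,\qquad\sigma^2\le\frac{C\epsilon^2\delta^2}p=C\epsilon^2R^2\le C.$$

**Initial quantities.** The dual point $(A,B)=(a,\Gamma(a))$ is feasible. Hence the primal function of $\hat f$ is at least $h-C\ge-CnS$. At the origin it is at most 0. The dual gap $\hat G$ of $\hat f$ is at most $CS^2$ everywhere, and $\|\nabla\hat f(0)\|\le C/\epsilon$. After scaling, all these bounds are absolute.

**KL condition.** In a direction $(P_1,P_2)$ of the coordinates $(SA,B)$, the second derivative of $-f_0$ is at least
$$(1-Cc_1)\|P_1\|^2+\big(\tfrac34c_1-Cc_2\big)\|P_2\|^2.$$
So $f_0$ is $\frac{c_1}2$-strongly concave in these coordinates. Let $G_0$ be its dual gap. Let $\rho_0$ and $\rho$ be the residuals of $f_0$ and $\hat f$ in $(SA,B)$. Lemma 1 gives $G_0\le\rho_0^2/c_1$. Comparison with the point $(a,\Gamma(a))$ gives $G_0\ge c\,c_1E-Cc_2$.

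- If $E<1/48$, the gate vanishes locally. Since $b\le0$, we have $\hat G\le G_0$ and $\rho=\rho_0$.
- If $E\ge1/48$, then $G_0$ and $\rho_0$ are bounded below by absolute constants. For large $T$, $\hat G\le G_0+\zeta\le2G_0$ and $\rho\ge\rho_0-C\zeta\ge\rho_0/2$.

In both cases $\hat G\le C(\rho_A^2+\rho_B^2)$, where $\rho_A$ and $\rho_B$ are the two blocks of $\rho$.

The true dual residual $\hat r$ of $\hat f$ is at least $\max\{(S/R)\rho_A,\ \delta\rho_B\}$. We always have $\rho_B\le C$. Moreover, either $S/R=1$, or $S/R=\delta$ and $\rho_A\le C$. Therefore
$$\hat G\le C\big(\hat r^2+\min\{1,\hat r/\delta\}^2\big)\le C\big(\hat r^2+(\hat r/\delta)^{1/\theta}\big).$$
Now use $\Phi-f=\epsilon^2\hat G$, $\mathcal R^y=\epsilon\hat r$ and $\epsilon\delta=\epsilon^{2\theta}$. This gives
$$\Phi-f\le C\big((\mathcal R^y)^2+(\mathcal R^y)^{1/\theta}\big).$$
The square can be dropped: it is the smaller term when $\mathcal R^y\le1$, and $\Phi-f\le C$ holds everywhere. ∎

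**Lemma 9.** *For large $T$, if $|x_n|\le1/4$ and $E<1/24$, then $\|\nabla_X\hat f\|\ge c$.*

*Proof.* We may assume $\|\nabla_X\hat f\|\le1$. Then $(\|X\|-\epsilon^{-3})_+\le C/\epsilon$, so $\varpi$ is the identity near $X$. The radial penalty has gradient $tX$ with $0\le t\le C\epsilon^2$.

Consider the derivative of $\hat f$ along a coordinate with $x_i\le2S$. The penalty contributes at most $C\epsilon$, and the gate at most $C\zeta$. The term in $\|A-a\|^2$ contributes at most $CS\|A-a\|\le C$. All other terms are nonincreasing in $x_i$. There are three cases.

1. Some $x_i$ lies in $(-\infty,-1]\cup[1,2S]$. Then $\partial_ih\le-K_0$, and the claim follows for large $K_0$.

Otherwise each coordinate is either *off*, with $|x_i|<1$ and $o_i=0$, or *on*, with $x_i>2S$ and $o_i=1$.

2. Some $x_i$ is off while $x_{i+1}$ is on. Then $\partial_ih\le-K_0\omega'(1)$, and the claim again follows.

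3. The on coordinates form an initial segment. Since $x_n$ is off, there is a first off index $i$. Near $X$, the vector $a$ is constantly the $i$-th unit vector, so the term in $\|A-a\|^2$ contributes nothing. From $E<1/24$ we get $\alpha_i>2/3$, and then $\Gamma(\beta_i)>1/2$. The derivative along $x_i$ is at most $-c_2\omega'(1)/2+C\zeta+C\epsilon\le-c$. ∎

### C.2 Proof of Theorem 2

Fix an algorithm, and draw the hidden vectors independently and uniformly from the unit sphere.

An evaluation of $\nabla F$ needs one query to $(b,\nabla b)$. So the algorithm, together with the hidden vectors and the coins $\xi_t$, defines a randomized algorithm for the game in Lemma 7. Fix the function $b$ that the lemma provides for it.

Define
$$\mathcal E_l=\{e_i^1,e_i^3:i\le l\}\cup\{e_i^2:i\le l+1\}.$$
Call a point *$l$-safe* if each of its coordinates $x_i,\alpha_i,\beta_i$ along a vector outside $\mathcal E_l$ has absolute value at most $1/4$.

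Expand the squares in $\hat F$, keeping $\|A\|^2$ and $\|B\|^2$ intact. Let $\hat F^l$ be obtained by setting the coordinates along vectors outside $\mathcal E_l$ to zero. It depends only on the vectors in $\mathcal E_l$.

Near an $l$-safe point,

- $s(x_i)=o_i=\Gamma(\beta_i)=0$ for $i>l$;
- $a_i=\Gamma(\alpha_i)=0$ for $i>l+1$.

The only surviving term that involves a vector outside $\mathcal E_l$ is $(\xi/p)c_1\Gamma(\alpha_{l+1})\beta_{l+1}$. Hence $\hat F(\cdot,\xi)=\hat F^{l+\xi}(\cdot,\xi)$ near such a point.

Put $l_t=\xi_1+\dots+\xi_t$. Consider the auxiliary run in which sample $t$ is answered using $\hat F^{l_t}$. Condition on the coins and the algorithm's random seed. The queries for sample $t$ then depend only on $\mathcal E_{l_{t-1}}$, and the output only on $\mathcal E_{l_T}$.

For an independent uniform unit vector $e$, we have $\Pr(|\langle e,Z\rangle|>1/4)\le16\|Z\|^2/\bar d$. The vectors $\varpi(X)$, $A$ and $B$ have norms bounded independently of $\bar d$. For large $\bar d$, a union bound shows that, with probability at least $7/8$, the queries for every sample $t$ are $l_{t-1}$-safe and the output is $l_T$-safe. On this event the auxiliary and true runs coincide, by induction on $t$.

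By (10), $\Pr(l_T\ge n)\le pT/n\le1/8$. So with probability at least $1-\frac18-\frac18-\frac13=\frac5{12}$, the output has both of the following properties:

- $|x_n|\le1/4$;
- its $(u,v)$ part has residual greater than $\zeta^2$ for $b+D$.

On this event, if $E\ge1/24$, the gate equals 1 and the residual of $\hat f$ exceeds $\zeta^2$. If $E<1/24$, Lemma 9 gives residual at least $c\ge\zeta^2$. After scaling,
$$\mathbb E\,\mathcal R(\hat w)\ge\tfrac5{12}\,\zeta^2\epsilon\ge T^{-1/\nu(\theta)}(\log T)^{-C}.$$
This expectation includes the hidden vectors, so the bound holds for some fixed choice of them. By Lemma 8, that instance has all the stated properties. ∎
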